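\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Sb}{\mathcal{S}_b}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\newcommand{\tU}{\tilde U}

\title{Overoptimization Without Omission:\\ Consequences of Compressed Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhuang and Hadfield-Menell showed that, under a compactness condition, optimizing a proxy that omits one of the $L$ attributes a principal values leaves the principal arbitrarily badly off. Many objectives omit nothing, and instead compress the attributes into a few scores. We study all increasing proxies that can be computed from $J$ arbitrary continuous features, where the features are designed before the units and baselines of the attributes are known. We prove three results. 1) The same compactness condition is necessary and sufficient for every representation with $J<L$ to make \emph{all} of its proxies arbitrarily costly under some calibration. The omitted-attribute theorem is the simplest case. 2) Failure also occurs under random calibration. For a broad class of constraints we find the least limiting probability of failure over all representations with $J<L$. Under a linear budget it is $1$, however small the uncertainty in the units. 3) For separable constraints we find, apart from boundary cases, the exact number of features needed to keep the loss bounded. Linear features attain it.
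\end{abstract}

\section{Introduction}

Vitruvius tells how King Hiero gave a goldsmith gold for a crown and checked the finished work by weighing it. The weight was right, but part of the gold had been replaced with silver. The king's test did not ignore either metal, since both move the scales. It failed because two quantities were summarized by one number, and there was a cheaper way to produce that number. Archimedes exposed the fraud by taking a second measurement.

Designers of AI systems also summarize. The many things that a principal cares about are folded into a few benchmark scores or learned features, and a reward is built on top. The standard account of what goes wrong, due to Zhuang and Hadfield-Menell \cite{zhm}, does not cover this practice. In their model, $L$ attributes compete for resources and the proxy is an increasing function of $J<L$ \emph{of those attributes}. Their main result (Theorem 2 of \cite{zhm}) ties arbitrarily large losses to a compactness condition. Its proof drains an attribute that the proxy cannot see. This suggests an easy escape: keep $J$ small, but let each attribute contribute to some score.

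We determine when this escape works. Something must be unknown when the scores are designed, since otherwise the true utility is a perfect single score. We take the unknown to be the \emph{calibration}: the unit and baseline with which each attribute is read at deployment. In other respects we favor the designer. She knows the utility and the constraint, may use any continuous features, and may choose the proxy after learning the calibration.

We make three contributions. 1) Theorem~\ref{thm:main} extends the theorem of \cite{zhm} from coordinate projections to all continuous representations, under the same condition. It applies whenever some $m$ attributes enter fewer than $m$ features. An omitted attribute is the case $m=1$, where calibration plays no role. 2) Theorem~\ref{thm:random} replaces the worst-case calibration by a random one with bounded unit errors, and Proposition~\ref{prop:exact} shows that its bound on the probability of failure is sharp. 3) Theorem~\ref{thm:count} gives the exact number of features needed under a separable constraint.

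\subsection{Related Work}

\paragraph{Incomplete Proxies}
Our model of the human, the compactness condition, and the idea of outbidding every good state by a feasible trade come from \cite{zhm}. Neth \cite{neth} argues that proxies on a subset of the attributes are too narrow a class, and that simplified proxies sensitive to every attribute also deserve study. Cross et al.\ \cite{cross} take up this question. On a bounded feasible set, they show that \emph{some} strictly increasing proxy is catastrophic exactly when the Pareto frontier contains a bad state. We give conditions under which \emph{every} available proxy is bad, so that care in choosing among them cannot help. Wang and Huang \cite{wang} and Gan and Li \cite{gan} study principals who evaluate or communicate only some coordinates. Other accounts of proxy failure include \cite{skalse,kwa,marklund}.

\paragraph{Performance Measures}
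Distortion caused by aggregate measures is a classical topic in multitask agency \cite{hm,feltham}. Kabra et al.\ \cite{kabra} find the least number of linear scores whose improvement forces improvement in all the underlying metrics; see \cite{dimred} for related dimension questions. Our lower bounds allow nonlinear features, and they apply even when the principal asks only for bounded loss.

\paragraph{Dimension Reduction}
A continuous map to a space of lower dimension identifies distant points \cite{landweber}. We obtain such pairs in the usual way, from the Borsuk--Ulam theorem \cite{matousek}. Their existence alone does not give our results. Theorem~\ref{thm:main} needs suitably oriented pairs near all good states at once. Theorem~\ref{thm:random} concerns typical calibrations, although small fibers can fill almost all of a map's domain \cite{alpert}. Its proof adapts the standard subdivision argument for porous sets \cite{mattila}.

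\section{A Model of Compressed Objectives}

Following \cite{zhm}, we call the principal the human and the agent the robot. Products, quotients and inequalities of vectors are coordinatewise, and $x\ll y$ means $x_i<y_i$ for all $i$. The norm is the maximum norm, $\one$ is the all-ones vector, and $\mathbf e_k$ is the $k$th basis vector. For a set $\K$ of attributes, $\one_\K$ is its indicator and $\R^\K$ is the subspace of vectors that vanish outside $\K$.

\subsection{Model Specification}

\subsubsection{Human Model}

\begin{description}
\item[States] There are $L\ge2$ attributes. The constraint function $C:\R^L\to\R$ is continuous and strictly increasing in each of them. The initial state satisfies $C(s^{(0)})\le0$. Given lower bounds $b\le s^{(0)}$, the feasible set is $\Sb=\{s\ge b: C(s)\le 0\}$.
\item[Utility] The utility $U:\R^L\to\R$ is also continuous and strictly increasing in each attribute. We write
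\[
G_u=\{s\in\R^L: C(s)\le0,\ U(s)\ge u\}.
\]
The \emph{compactness condition} says that $G_u$ is compact for every $u\in\R$.
\end{description}

\subsubsection{Robot Model}

\begin{description}
\item[Calibration] A calibration consists of baselines $z\in\R^L$ and units $d\in(0,\infty)^L$. State $s$ produces the \emph{readings} $z+s/d$.
\item[Representation] A representation is a continuous map $\phi:\R^L\to\R^J$, $J\ge1$, from readings to \emph{features}. The features of state $s$ are $\Phi(s)=\phi(z+s/d)$. A nonempty set $\K$ of attributes is \emph{undermeasured} if fewer than $|\K|$ features depend on the readings in $\K$. If $J<L$, every set of more than $J$ attributes is undermeasured.
\item[Proxy] A proxy is a function $\tU=g\circ\Phi$ on $\R^L$ that is nondecreasing and satisfies $\tU(x)<\tU(y)$ whenever $x\ll y$. The real-valued function $g$ need not be continuous. It may depend on $U$, $C$, $b$ and the calibration.
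\item[Optimization] An \emph{optimization sequence} is a sequence $s^{(1)},s^{(2)},\dots$ in $\Sb$ with $\tU(s^{(n)})\to\sup_{\Sb}\tU$. The supremum may be infinite.
\end{description}

The problem is \emph{$u$-costly} if every optimization sequence of every proxy has $U(s^{(n)})<u$ for all large $n$. Sampling a continuous trajectory at suitable times shows that this implies the corresponding notion in \cite{zhm}. In the other direction, a proxy \emph{secures} $u$ if, for every $b$, each of its optimization sequences has $U(s^{(n)})\ge u$ for all large $n$. The proxies of \cite{zhm} arise when $\phi$ is a coordinate projection.

\subsection{Example: A Coding Assistant}

Suppose that the attributes are the correctness, speed and readability of code, with $U(s)=-\sum_i e^{-s_i}$ and the effort budget $C(s)=s_1+s_2+s_3$. The compactness condition holds. The designer tracks correctness and a combined quality score, $\phi(y)=(y_1,\,y_2+y_3)$, so nothing is omitted. If $d=(1,1,1.01)$, then the move $(0,1,-1.01)$ changes neither feature and saves effort. The savings can be spent on raising both features. Every proxy therefore drives readability to its lower bound.

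The designer might respond by replacing the second feature with $-e^{-y_2}-e^{-y_3}$. When $z=0$ and $d=\one$, she can now express $U$ exactly. We will see that if the units are slightly uncertain and the baselines very uncertain, this repair fails with probability close to $1$. So does every other pair of continuous features.

\section{Overoptimization}

We begin with the mechanism behind our lower bounds. Call a state $p\in\R^L$ \emph{outscored} if there are states $p',p''$ with
\[
\Phi(p)=\Phi(p'),\qquad p'\ll p'',\qquad p''\in\Sb .
\]

\begin{theorem}\label{thm:trade}
Suppose that there are finitely many outscored states such that each $x\in G_u\cap\Sb$ satisfies $x\le p$ for one of them. Then the problem is $u$-costly.
\end{theorem}

\begin{proof}
We may assume that $G_u\cap\Sb$ is nonempty. For any proxy, $x\le p$ gives
\[
\tU(x)\le\tU(p)=\tU(p')<\tU(p'')\le\sup_{\Sb}\tU .
\]
There are finitely many states $p$, so $\sup_{G_u\cap\Sb}\tU<\sup_{\Sb}\tU$. An optimization sequence thus has only finitely many terms in $G_u$.
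\end{proof}

To find outscored states we use two classical facts. The \emph{Borsuk--Ulam theorem} \cite{matousek} says that if $f:\R^m\to\R^{m-1}$ is continuous, $c\in\R^m$ and $r>0$, then $f(c+v)=f(c-v)$ for some $v$ with $\|v\|=r$. (For $m=1$ the map is constant.) The \emph{Baire category theorem} says that if countably many closed sets cover $\R^m$, then the union of their interiors is dense.

\begin{theorem}\label{thm:main}
The compactness condition holds if and only if for every $u\in\R$ there is $B\in\R$ with the following property. For every representation and every undermeasured set $\K$, there is a calibration, with $z_i=0$ and $d_i=1$ for $i\notin\K$, under which the problem is $u$-costly whenever $b_k<B$ for all $k\in\K$.
\end{theorem}

\begin{proof}
\textbf{First part ($\Longrightarrow$).}
Assume that $G_u$ is nonempty, as otherwise there is nothing to prove. Put $B=\min\{x_i: x\in G_u,\ 1\le i\le L\}-1$. We have $C(x-\mathbf e_k)<0$ for all $x\in G_u$ and all $k$. By compactness there is $\e>0$ with
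\begin{equation}\label{eq:slack}
C(x+4\e\one-\mathbf e_k)\le 0\qquad\text{for all }x\in G_u\text{ and all }k .
\end{equation}
Choose finitely many points $x^a\in G_u$ such that every point of $G_u$ is within $\e$ of one of them, and let $y^a=x^a+2\e\one$. We will construct a calibration such that for each $a$ there are $k\in\K$ and $w\in\R^\K$ with
\begin{equation}\label{eq:pair}
\Phi(y^a+w)=\Phi(y^a-w),\qquad w_k\ge1,\qquad |w_i|\le\e\ \text{ for } i\ne k .
\end{equation}

This is enough. Let $x\in G_u\cap\Sb$ be within $\e$ of $x^a$, and set
\[
p=y^a+w,\qquad p'=y^a-w,\qquad p''=x^a+4\e\one-\mathbf e_k .
\]
Then $x\le x^a+\e\one\le p$ and $p'\le x^a+3\e\one-\mathbf e_k\ll p''$. Also $C(p'')\le0$ by \eqref{eq:slack}, $p''_i\ge x_i\ge b_i$ for $i\ne k$, and $p''_k\ge B>b_k$. So $p$ is outscored, and Theorem~\ref{thm:trade} applies.

For the construction, renumber so that $\K=\{1,\dots,m\}$. For $c\in\R^m$ let $\phi_a(c)=\phi(c,y^a_{m+1},\dots,y^a_L)$. At most $m-1$ components of $\phi_a$ are nonconstant. For $k\le m$ and $r,\delta>0$, let $F_a(k,r,\delta)$ be the set of $c\in\R^m$ for which some $v\in\R^m$ satisfies
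\[
\phi_a(c+v)=\phi_a(c-v),\qquad \|v\|\le r,\qquad v_k\ge\delta,\qquad v_i=0\ \text{ for }i>k .
\]
This set is closed, since $\phi_a$ is continuous and $v$ ranges over a compact set. Define the open set
\[
O_a(k,r)=\bigcup_{\delta>0}\operatorname{int}F_a(k,r,\delta),
\]
which grows with $r$. For every $c$, Borsuk--Ulam gives a vector $v$ of norm $r$ with $\phi_a(c+v)=\phi_a(c-v)$. After a change of sign, its last nonzero coordinate is positive. Hence, for fixed $a$ and $r$, the sets $F_a(k,r,1/n)$ with $k\le m$ and $n\ge1$ cover $\R^m$. By Baire's theorem,
\begin{equation}\label{eq:dense}
O_a(1,r)\cup\dots\cup O_a(m,r)\quad\text{is dense in }\R^m .
\end{equation}

We now choose baselines $z\in\R^m$ and reciprocal units $\lambda\in\R^m$ in $m$ stages, starting from $z=\lambda=0$. Write $c^a=z+\lambda\,(y^a_1,\dots,y^a_m)$, using the current values of $z$ and $\lambda$. Along the way we record finitely many conditions, each open in $(z,\lambda)$. Every change is taken small enough to preserve all conditions recorded so far. Stage $k$ has three steps.
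\begin{enumerate}
\item Set $r_k=\e\min\{1,\lambda_1,\dots,\lambda_{k-1}\}$. Perturb $z$ so that no $c^a$ lies on the boundary of $O_a(k,r_k)$. This is possible because the boundary of an open set is nowhere dense and there are finitely many $a$.
\item For each $a$, either $c^a\in\operatorname{int}F_a(k,r_k,\delta_{a,k})$ for some $\delta_{a,k}>0$, or $c^a$ is outside the closure of $O_a(k,r_k)$. Record the alternative that holds.
\item Raise $\lambda_k$ from $0$ to a positive value smaller than every $\delta_{a,k}$ chosen in step 2.
\end{enumerate}

Consider the final values and fix $a$. If the second alternative had been recorded at every stage, a neighborhood of $c^a$ would miss all the sets $O_a(k,r_k)$. Since $r_m\le r_k$, this contradicts \eqref{eq:dense} with $r=r_m$. So $c^a\in F_a(k,r_k,\delta_{a,k})$ for some $k$. Let $v$ be a witness, put $d_i=1/\lambda_i$ for $i\le m$, and let $w=v/\lambda$, extended by zeros. Then $w_k\ge\delta_{a,k}/\lambda_k\ge1$, $|w_i|\le r_k/\lambda_i\le\e$ for $i<k$, and $w_i=0$ for $i>k$. Finally $\Phi(y^a\pm w)=\phi_a(c^a\pm v)$, which proves \eqref{eq:pair}.

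\medskip\noindent\textbf{Second part ($\Longleftarrow$).}
Fix $u$ and the corresponding $B$. We use only the representation that deletes a coordinate $k$, with $\K=\{k\}$. The calibration of $k$ does not affect its features.

Suppose that $x\in G_u$ has $x_k<\min\{B,s_k^{(0)}\}$. Take $b_i=\min\{x_i,s^{(0)}_i\}$ for all $i$, so that $b_k=x_k<B$, and take the proxy $\tU(s)=\min_{i\ne k}(s_i-x_i)$. Since $x\in\Sb$ and $\tU(x)=0$, some optimization sequence has $\tU\ge0$ throughout. All of its terms satisfy $s\ge x$, and hence $U(s)\ge u$. This is a contradiction, so $G_u$ is bounded below.

Suppose next that coordinate $j$ is unbounded above on $G_u$. Choose $k\ne j$, the proxy $s_j$, and bounds $b$ that lie below $s^{(0)}$ and all of $G_u$, with $b_k<B$. A sequence in $G_u$ with $s_j\to\infty$ is then an optimization sequence, which is again a contradiction. Thus the closed set $G_u$ is bounded.
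\end{proof}

If the features omit attribute $k$, then $\{k\}$ is undermeasured and its calibration is irrelevant. We recover the overoptimization guarantee of \cite{zhm}, now with an explicit $B$ that is independent of the proxy and of the other lower bounds. For larger $\K$, calibration cannot be dropped from the statement, as $\phi=U$ shows. It must also be allowed to depend on $u$, because under any fixed calibration, maximizing the smallest reading keeps all attributes bounded below.

The converse does need $B$ to be independent of the other lower bounds. Let $C(s)=s_1+s_2+s_3$, and let $U(s)$ be $C(s)$ minus half the Euclidean distance from $s$ to the ray $\{(2t,-t,-t):t\ge0\}$. Then $G_0$ contains the ray and is not compact. Yet $G_u\cap\{s: s_i\ge b_i\text{ for }i\ne k\}$ is always compact. The first part of the proof, applied to this set, gives a $B$ depending on $(b_i)_{i\ne k}$ that works for every proxy omitting $k$.

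\medskip
The calibration in Theorem~\ref{thm:main} is chosen adversarially, and its units may be extreme. We now remove both features. Fix $\kappa_1,\dots,\kappa_L\ge1$ and let $\kappa=\max_i\kappa_i$. In a \emph{random calibration of range $R$}, each $d_i$ is uniform on $[1,\kappa_i]$, each $z_i$ is uniform on $[-R,R]$, and all of these are independent. The case $\kappa_i=1$ means that the unit of attribute $i$ is known.

Call $w\in\R^\K$ \emph{affordable} if there is a margin $\eta>0$ such that, for every $x\in\R^L$,
\[
C\bigl(x+t(w+\eta\one_\K)\bigr)\le0\quad\text{for all large }t .
\]
Since $C$ is increasing, the affordable vectors form an open cone in $\R^\K$. Define
\[
q_\K=\inf_{v\in\R^\K,\ \|v\|=1}\ \Pr\bigl[\,dv\text{ or }-dv\text{ is affordable}\,\bigr].
\]
This number depends on $C$ and the $\kappa_i$, but not on the representation.

\begin{theorem}\label{thm:random}
Assume the compactness condition, and let $0<q<q_\K$. There is $\gamma>0$ such that for every $u$ there is $R_0>0$ with the following property. Let $R\ge R_0$, and take any representation in which $\K$ is undermeasured. With probability at least
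\[
q\,\bigl(1-(R_0/R)^{\gamma}\bigr)
\]
over a random calibration of range $R$, the problem is $u$-costly whenever $b_k\le-\kappa R$ for all $k\in\K$.
\end{theorem}

\begin{proof}
\textbf{Uniform constants.}
For an open set $O\subset\R^\K$, the map $v\mapsto\Pr[dv\in O]$ is lower semicontinuous, by Fatou's lemma. Write the affordable cone as an increasing union of open sets $A_n$ whose closures are compact subsets of it. The increasing open sets $\{v:\Pr[dv\in A_n\cup-A_n]>q\}$ cover the unit sphere, so one of them contains it. We obtain a compact set $A$ of affordable vectors with
\begin{equation}\label{eq:q}
\Pr[dv\in A\cup-A]\ge q\qquad\text{for all }v\in\R^\K\text{ with }\|v\|=1 .
\end{equation}
Cover $A$ by finitely many open balls, each centered at an affordable vector and with radius half its margin. Let $\eta\in(0,1]$ be at most all of these radii. Set $\delta=\eta/(2\kappa)$ and $m=|\K|$, fix an integer $\nu\ge8/\delta$, and let $\gamma=-\log_\nu(1-\nu^{-m})$.

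Given $u$, choose $M>0$ such that $M\one$ lies above $s^{(0)}$ and all of $G_u$. By the finite cover and the monotonicity of $C$, there is $t_0\ge M/\delta$ such that
\begin{equation}\label{eq:afford}
C\bigl((M+1)\one+t(w+\eta\one_\K)\bigr)\le0\qquad\text{for all }w\in A,\ t\ge t_0 .
\end{equation}
Put $R_0=2t_0$. Call a calibration \emph{bad} if there are states $p\ge M\one$ and $p'\ll p''$ with $\Phi(p)=\Phi(p')$, $C(p'')\le0$, $p''_k\ge-\kappa R$ for $k\in\K$, and $p''_i\ge M$ for $i\notin\K$. By Theorem~\ref{thm:trade}, a bad calibration has the required property. The bad calibrations form a projection of a $\sigma$-compact set, and hence a Borel set. It therefore suffices to bound their probability conditionally on $(z_i,d_i)_{i\notin\K}$. Fix these values, and let $\psi:\R^\K\to\R^J$ be $\phi$ with each reading $i\notin\K$ held at $z_i+M/d_i$.

\medskip\noindent\textbf{One scale.}
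Let $Q\subset\R^\K$ be a cube with center $c$ and side $4t$, where $t_0\le t\le R/2$. Divide it into $\nu^m$ equal \emph{children}. By Borsuk--Ulam, fix $v_Q$ of norm $1$ with $\psi(c+tv_Q/2)=\psi(c-tv_Q/2)$. This choice does not depend on the units in $\K$.

Suppose that $w=\sigma dv_Q\in A$ for a sign $\sigma$. Consider the baselines
\[
z_\K=c-\sigma tv_Q/2-t\xi,\qquad \xi\in[\delta,2\delta]^\K .
\]
Define $p_k=td_k\xi_k$ for $k\in\K$ and $p_i=M$ otherwise, and let $p'=p+tw$. The readings of $p$ and $p'$ in $\K$ are $c-\sigma tv_Q/2$ and $c+\sigma tv_Q/2$, so $\Phi(p)=\Phi(p')$. For $k\in\K$ we have $M\le t\delta\le p_k\le t\eta$. Hence $p\ge M\one$ and
\[
p'\ll p'':=(M+1)\one+t(w+\eta\one_\K).
\]
By \eqref{eq:afford} and $\|w\|\le\kappa$, the calibration is bad. These baselines form a cube of side $\delta t$. It lies in $Q$, since its points are within $t/2+2\delta t\le 3t/2$ of $c$. The children have side at most $\delta t/2$, so it contains a whole child. Whenever $dv_Q\in A\cup-A$, we \emph{mark} one such child for $d$. We choose it as a function of $Q$ and $\sigma$, preferring $\sigma=1$.

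\medskip\noindent\textbf{All scales.}
Subdivide $[-R,R]^\K$ repeatedly. A cube of generation $\ell$ has $t=R\nu^{-\ell}/2$, so the previous step applies to it as long as $\nu^\ell\le R/R_0$. Let $Q_\ell$ be the cube of generation $\ell$ containing $z_\K$, which is almost surely unique. Let $\pi_\ell$ be the probability that none of $Q_1,\dots,Q_\ell$ is marked for $d$, so that $\pi_0=1$.

Since $Q_\ell$ is independent of $d$, \eqref{eq:q} gives $\Pr[dv_{Q_\ell}\in A\cup-A]\ge q$. So with probability at least $\pi_\ell+q-1$, none of $Q_1,\dots,Q_\ell$ is marked but $Q_\ell$ has a marked child. This event is determined by $(d,Q_\ell)$. Given $(d,Q_\ell)$, the cube $Q_{\ell+1}$ is a uniformly random child. Therefore
\[
\pi_{\ell+1}\le\pi_\ell-\nu^{-m}(\pi_\ell+q-1),
\]
and by induction $\pi_\ell+q-1\le q(1-\nu^{-m})^\ell$. For $\ell=\lfloor\log_\nu(R/R_0)\rfloor+1$, the probability of a bad calibration is at least $1-\pi_\ell\ge q(1-(R_0/R)^\gamma)$.
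\end{proof}

For example, let $C(s)=\sum_i\beta_is_i-c$ be a linear budget, let every $\kappa_i$ exceed $1$, and let $\K$ contain all the attributes. For $v\ne0$, the sum $\sum_i\beta_id_iv_i$ is almost surely nonzero, so $q_\K=1$. For every $u$, the probability that all proxies are $u$-costly thus tends to $1$ as $R\to\infty$, uniformly over all representations with $J<L$.

\section{Mitigations}

We turn to what a designer can achieve, and obtain matching upper bounds. The compactness condition is assumed throughout this section.

\subsection{Pooling Attributes That Are Expensive to Exchange}

The features can afford to miss a trade if the constraint prevents the robot from making much of it. Call $w\in\R^L$ \emph{prohibitive} if there is $\eta>0$ such that $C(t(w-\eta\one))>0$ for all large $t$.

\begin{theorem}\label{thm:linear}
Let $\phi$ be linear with kernel $W$, and let $D\subset(0,\infty)^L$ be compact and nonempty. Suppose that $dv$ is prohibitive for all $d\in D$ and all nonzero $v\in W$. Then there is $u\in\R$ such that, under every calibration with $d\in D$, the function
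\[
\tU(s)=\sup_{v\in W}\ \min_i\Bigl(\frac{s_i-s_i^{(0)}}{d_i}-v_i\Bigr)
\]
is a proxy that secures $u$.
\end{theorem}

\begin{proof}
A vector $w\le0$ is not prohibitive, since $t(w-\eta\one)\le s^{(0)}$ for large $t$. So every $v\in W$ has a nonnegative coordinate. It follows that $\tU$ is finite and $\tU(s^{(0)})=0$. The function is nondecreasing and satisfies $\tU(s+td)=\tU(s)+t$. It depends only on $(s-s^{(0)})/d$ modulo $W$, that is, on $\Phi(s)-\Phi(s^{(0)})$. Hence it is a proxy.

The set $\Gamma=\{dv: d\in D,\ v\in W,\ \|v\|=1\}$ is compact and consists of prohibitive vectors. A finite cover, as in the previous proof, gives $\eta,t_0>0$ with $C(t(w-\eta\one))>0$ for all $w\in\Gamma$ and $t\ge t_0$. Let $\Delta=\max_{d\in D}\|d\|$, $M=\|s^{(0)}\|+\Delta$ and $t_1=\max\{t_0,M/\eta\}$.

Every sufficiently late term $s$ of an optimization sequence has $\tU(s)>-1$. Thus $s\ge s^{(0)}-d+dv\ge dv-M\one$ for some $v\in W$. If $t=\|v\|\ge t_1$, then $s\ge t(dv/t-\eta\one)$, which contradicts $C(s)\le0$. So $\|v\|<t_1$ and $s\ge-(M+\Delta t_1)\one$. Take $u=U(-(M+\Delta t_1)\one)$.
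\end{proof}

This proxy is a fixed function of the change in the features, so the human can use it without learning the calibration. Together with Theorem~\ref{thm:random}, it determines the risk of using fewer features than attributes.

\begin{proposition}\label{prop:exact}
Suppose that every $\kappa_i>1$, and that $\bar C(v)=\lim_{t\to\infty}C(tv)/t$ exists and is finite, continuous and strictly increasing in each attribute. Let
\[
q^*=\inf_{v\ne0}\ \Pr\bigl[\min\{\bar C(dv),\bar C(-dv)\}<0\bigr],
\]
and consider a random calibration of range $R$.
\begin{enumerate}
\item If $q<q^*$, then for every $u$ and all large $R$, every representation with $J<L$ makes the problem $u$-costly for all $b\le-\kappa R\one$ with probability at least $q$.
\item If $q>q^*$, then there are $u$ and a linear representation with $J=L-1$ such that, for every $R$, some proxy secures $u$ with probability at least $1-q$.
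\end{enumerate}
\end{proposition}

\begin{proof}
Let $\K$ contain all the attributes. If $\bar C(w)<0$, choose $\eta>0$ with $\bar C(w+2\eta\one)<0$. For each $x$ and all large $t$ we have $x+t(w+\eta\one)\le t(w+2\eta\one)$, so $w$ is affordable. Hence $q_\K\ge q^*$. The first claim is trivial for $q\le0$, and otherwise follows from Theorem~\ref{thm:random} applied to a number between $q$ and $q^*$.

For the second claim we may assume $q<1$. Choose $v\ne0$ for which the probability defining $q^*$ is less than $q$, and choose $i$ with $v_i\ne0$. Both $\bar C(dv)$ and $\bar C(-dv)$ are strictly monotone in $d_i$, so almost surely neither is zero. Both are therefore positive with probability greater than $1-q$, and hence on a compact set $D$ of units with probability at least $1-q$. By continuity, $\bar C(w)>0$ implies that $w$ and its positive multiples are prohibitive. Apply Theorem~\ref{thm:linear} with $W=\R v$.
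\end{proof}

The hypothesis on $\bar C$ holds for every convex or concave $C$ whose partial derivatives lie between two positive constants. For such constraints, nonlinear features cannot reduce the limiting risk below that of the best linear ones.

\subsection{Measuring Selected Attributes Separately}

We next ask how many features remove the risk altogether. Call a representation \emph{safe} if there is one $u\in\R$ such that, for all $z\in\R^L$ and all $d\in\prod_i[1,\kappa_i]$, some proxy secures $u$. Suppose that $C(s)=\sum_ic_i(s_i)$ and that the limits
\[
\alpha_i=\lim_{t\to-\infty}\frac{c_i(t)}{t}\in[0,\infty),\qquad
\beta_i=\lim_{t\to+\infty}\frac{c_i(t)}{t}\in(0,\infty]
\]
exist. This includes every separable convex constraint. Here $\alpha_i$ is the long-run saving from lowering attribute $i$, and $\beta_i$ is the long-run cost of raising it. Define the \emph{exposure} of the attribute as $\rho_i=\kappa_i\alpha_i/\beta_i$, which is $0$ if $\beta_i=\infty$.

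\begin{theorem}\label{thm:count}
Number the attributes so that $\rho_1\ge\dots\ge\rho_L$, and suppose that $\rho_i\rho_{i+1}\ne1$ for all $i<L$. The least number of features in a safe representation is
\[
J^*=1+\#\{i<L:\ \rho_i\rho_{i+1}>1\}.
\]
It is attained by the first $J^*-1$ readings together with one positively weighted sum of the rest. If $J<J^*$, then $\K=\{1,\dots,J^*\}$ is undermeasured and $q_\K>0$, so Theorem~\ref{thm:random} applies.
\end{theorem}

\begin{proof}
Write $m=J^*$. For a vector $v$, let $P=\{i:v_i>0\}$ and $N=\{j:v_j<0\}$, and let $v_i^\pm=\max\{\pm v_i,0\}$.

\medskip\noindent\textbf{First part (fewer features fail).}
We may assume $m\ge2$. Then $\rho_i\rho_j>1$ for distinct $i,j\in\K$. In particular $\beta_i<\infty$ on $\K$. For $w\in\R^\K$ and any $x$,
\[
\lim_{t\to\infty}\frac{C(x+tw)}{t}=H(w):=\sum_{i\in\K}\bigl(\beta_iw_i^+-\alpha_iw_i^-\bigr).
\]
As $H$ is continuous, $H(w)<0$ implies that $w$ is affordable.

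Fix a nonzero $v\in\R^\K$ and put $a_i=\beta_i|v_i|$ for $i\in\K$. Minimizing over $d\in\prod_i[1,\kappa_i]$ gives
\[
\min_dH(dv)=\sum_{i\in P}a_i-\sum_{j\in N}\rho_ja_j,\qquad
\min_dH(-dv)=\sum_{j\in N}a_j-\sum_{i\in P}\rho_ia_i .
\]
If both were nonnegative, then $P$ and $N$ would both be nonempty. Multiplying the two resulting inequalities would give
\[
\sum_{i\in P,\,j\in N}a_ia_j\ \ge\sum_{i\in P,\,j\in N}\rho_i\rho_j\,a_ia_j,
\]
which is false. So $dv$ or $-dv$ is affordable for some $d$ in the support of the units, and hence with positive probability. This probability is lower semicontinuous in $v$, so it attains its infimum on the unit sphere. Thus $q_\K>0$. By Theorem~\ref{thm:random}, no representation with $J<m$ is safe.

\medskip\noindent\textbf{Second part ($J^*$ features suffice).}
If $m=L$, apply Theorem~\ref{thm:linear} with $W=\{0\}$. Otherwise $\rho_m\rho_{m+1}<1$, and so $\rho_{m+1}<1$. Choose $\tau>\rho_m$ with $\tau\rho_{m+1}<1$. Set $\tau_m=1$ and $\tau_i=\tau$ for $i>m$. Checking the cases $i=m$, $j=m$ and $i,j>m$ shows that
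\begin{equation}\label{eq:tau}
\tau_i>\rho_j\tau_j\qquad\text{for all distinct }i,j\ge m .
\end{equation}
For every attribute choose finite positive numbers $\alpha_i'>\alpha_i$ and $\beta_i'<\beta_i$, such that \eqref{eq:tau} still holds with $\rho'_j=\kappa_j\alpha'_j/\beta'_j$ in place of $\rho_j$. Let $H'(s)=\sum_i(\beta'_is_i^+-\alpha_i's_i^-)$. By the definitions of $\alpha_i$ and $\beta_i$, the function $C-H'$ is bounded below. Since $H'$ is continuous and positively homogeneous, $H'(w)>0$ implies that $w$ is prohibitive.

Put $\omega_i=\beta_i'/\tau_i$ for $i\ge m$, and define
\[
\phi(y)=\Bigl(y_1,\dots,y_{m-1},\ \sum_{i\ge m}\omega_iy_i\Bigr).
\]
A nonzero $v$ in the kernel is supported on $\{m,\dots,L\}$. With $a_i=\omega_i|v_i|$, it satisfies $\sum_{i\in P}a_i=\sum_{j\in N}a_j>0$. For every $d\in\prod_i[1,\kappa_i]$, the primed form of \eqref{eq:tau} now gives
\[
H'(dv)\ \ge\ \sum_{i\in P}\tau_ia_i-\sum_{j\in N}\rho'_j\tau_ja_j\ >\ 0 .
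\]
By Theorem~\ref{thm:linear}, $\phi$ is safe.
\end{proof}

When all attributes have the same exposure $\rho$, one feature suffices for $\rho<1$, and $L$ features are needed for $\rho>1$. Superlinear costs give $\rho_i=0$, so they protect against any bounded error in the units. Increasing returns have the opposite effect. If $\alpha_i>\beta_i$ for all $i$, then $J^*=L$ even when the units are known exactly. In that case $d$ is deterministic, so $q_\K=1$, and uncertain baselines alone cause failure with probability tending to $1$.

\subsection{Objectives with a Target}

Like those of \cite{zhm}, our lower bounds concern objectives that prefer more of everything. That assumption cannot be removed.

\begin{proposition}
For every $\e>0$ there is a representation with two features and the following property. Let $z\in\R^L$, $d\in\prod_i[1,\kappa_i]$, and $s^*\in\Sb$ with $s^*-\e\one\ge b$. Then there is a linear $g$ such that every maximizing sequence of $g\circ\Phi$ on $\Sb$ converges to a state within $\e$ of $s^*$.
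\end{proposition}

\begin{proof}
Let $h=\e/\kappa$, list the points of $h\mathbb Z^L$ as $y^1,y^2,\dots$, and put $\theta_n=(\cos\frac1n,\sin\frac1n)$. Define
\[
\phi(y)=\sum_n\max\{0,\ 1-3\|y-y^n\|/h\}\ \theta_n .
\]
The summands have disjoint, locally finite supports, so $\phi$ is continuous. Some state $s$ with $s^*-\e\one\le s\le s^*$ has a lattice point $y^n$ as its readings, and this state is feasible. Take $g=\langle\theta_n,\cdot\rangle$. On the support of the $n$th summand, $g(\phi(y))=1-3\|y-y^n\|/h$. Elsewhere it is at most $\sup_{j\ne n}\langle\theta_n,\theta_j\rangle<1$. Every maximizing sequence therefore converges to $s$.
\end{proof}

This construction requires the human to name a good feasible state in advance, so it gives up much of the purpose of delegation.

\section{Conclusion and Further Work}

An omitted attribute is the simplest instance of a more general defect, in which a group of attributes enters fewer features than it has members. Under the compactness condition of \cite{zhm}, any such defect can make every increasing proxy arbitrarily costly. When the unit errors are bounded, the outcome depends on which large trades the constraint permits.

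Several questions remain open. We have the exact number of features only for separable constraints, and not in the boundary case $\rho_i\rho_{i+1}=1$. For nonseparable constraints, Proposition~\ref{prop:exact} settles $J=L-1$, but we do not know whether nonlinear features can outperform linear ones for smaller $J$. Finally, Theorem~\ref{thm:random} needs a wide range of baselines, and the exponent $\gamma$ in its proof is exponentially small in $|\K|$. Sharp bounds for moderate $R$ would be useful.

\section*{Broader Impact}

A check that every concern contributes to some score is not evidence that an objective is safe to optimize. Our results suggest also asking which exchanges leave all the scores unchanged, and whether the system could profit from them at scale. They concern an idealized optimizer that runs to completion, and do not estimate the harm done by any deployed system.

\end{document}
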